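\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
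\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[A lower bound for convex minimization over arbitrary sets]{A Lower Bound for Deterministic Convex Minimization over Arbitrary Bounded Convex Sets, and the Necessity of Uniformly Convex Bregman Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C25, 90C60, 46B20, 68Q32}
\keywords{Bregman function, first-order method, oracle complexity, sequential fat-shattering dimension, uniformly convex}

\begin{abstract}
Rates of convergence of Bregman proximal gradient methods are commonly derived from the hypothesis that the constraint set carries a strongly or uniformly convex function. We prove an approximate converse, valid for all deterministic first-order methods. Let $C$ be any convex subset of the unit ball of any normed space. Our main theorem bounds the oracle complexity of convex minimization over $C$ from below by the sequential fat-shattering dimension of $C$, up to arbitrarily small powers of this dimension and of the accuracy. Consequently, if smooth convex functions can be minimized over $C$ at the worst-case rate $O(k^{-1-2/q})$, or Lipschitz ones at the rate $O(k^{-1/q})$, where $q\geq2$, then $C$ carries bounded uniformly convex functions of every power type greater than $q$. If $C$ is closed and the space is reflexive, a Bregman method then attains both rates with an arbitrarily small loss in the exponent. In dimension $n$, a bound $A/k^2$, $A\geq1$, attained for all $k$ by any deterministic method is attained up to a factor $n^{o(1)}$ by a method based on a strongly convex Bregman function. All results count oracle calls only.
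\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background}
A Bregman proximal gradient method minimizes a convex function over a convex set $C$ with the help of an auxiliary function $b$, which encodes the geometry of the problem. Its error estimate is governed by the modulus of convexity of $b$ and by the size of $b$ on $C$.

The telescopic method of Reem, Reich and De Pierro \cite{RRD} shows how far the other hypotheses can be relaxed. It works in reflexive Banach spaces with general closed convex constraints, and the gradient need be Lipschitz continuous only on each member of an increasing family of sets which exhausts $C$. Under suitable growth conditions its rate is $O(1/k)$ or arbitrarily close to it. One geometric hypothesis remains: $b$ must be strongly convex on each set of the family.

This hypothesis is a real restriction. Many bounded convex sets carry no bounded strongly convex function, and in finite dimensions the size of the best such function may grow polynomially with the dimension \cite[Example 4.1]{dGJ}. Does this reflect a difficulty of the minimization problem, or only a weakness of Bregman methods? To decide, one needs a lower bound which applies to every method on an arbitrary set.

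\subsection{Contributions}
We prove such a bound for deterministic methods (Theorem \ref{thm:main}). Suppose that $C$ lies in the unit ball and shatters a binary tree of linear functionals of depth $N$ with margin $\theta$. Fix $\alpha\in]0,1[$. Then for a number of steps of order $\theta^{\alpha}N^{1-\alpha}$, and up to powers of $\ln N$, every method has worst-case error at least $\theta$ on Lipschitz convex functions and at least $\theta^2/k$ on smooth ones. The constants depend on $\alpha$ alone. The set need not be symmetric or related to the norm, and the dimension may be finite or infinite.

It follows that a fast method forces the existence of a good Bregman function (Corollary \ref{cor:necessity}). Thus, for closed bounded convex sets in reflexive spaces, and among rates no faster than $k^{-2}$ (smooth case) or $k^{-1/2}$ (Lipschitz case), Bregman methods have the optimal exponent (Corollary \ref{cor:exponent}). In dimension $n$, the best constant $A\geq1$ in a bound $A/k^2$ is determined, up to $n^{o(1)}$, by the best strongly convex function on $C$ (Corollary \ref{cor:finite}). We do not claim that these functions are easy to compute.

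Two auxiliary results may have other uses. Lemma \ref{lem:interp} assigns convex values, online, to any finite sequence of points in a normed space, so that at each point the convexity inequalities for the earlier points have a margin which is linear in the distance from a subspace of polylogarithmic dimension. Lemma \ref{lem:decomp} splits the functionals of a tree into pieces which nearly vanish on the past of a martingale.

\subsection{Paper layout}
Section \ref{sec:Comparison} discusses related work, and Section \ref{sec:Model} describes a model problem. Definitions are in Section \ref{sec:Notation}. Section \ref{sec:Method} recalls the Bregman method which serves as our benchmark. The results are stated in Section \ref{sec:Results}, illustrated in Section \ref{sec:Examples} and proved in Section \ref{sec:Proofs}. Section \ref{sec:Conclusions} concludes, and Section \ref{sec:Appendix} contains two more routine proofs.

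\section{Further Comparison to the Literature}\label{sec:Comparison}
Lower bounds for black-box convex minimization go back to Nemirovski and Yudin \cite{NY}. Guzm\'an and Nemirovski \cite{GN} treat smooth problems over $\ell_p$ and Schatten balls. Their general criterion \cite[Proposition 2]{GN} requires a \emph{fixed} list of functionals on which $C$ realizes all sign patterns with a margin. The general lower bounds in Sridharan's thesis \cite{Sri}, which takes up the question of whether mirror descent is optimal for offline problems, rest on the same non-sequential kind of shattering. D'Aspremont, Guzm\'an and Jaggi \cite{dGJ} express upper bounds through the best uniformly convex function on the feasible set, and match them for $\ell_p$ balls. Example \ref{ex:isotonic} shows that fixed lists can miss a whole power of $k$.

In online learning the objective changes at every step. There, Srebro, Sridharan and Tewari \cite{SST}, building on Pisier \cite{Pisier}, proved that mirror descent is nearly optimal in general symmetric geometries, and Rakhlin, Sridharan and Tewari \cite{RST} developed the theory of the sequential fat-shattering dimension. An online adversary may contradict its earlier answers, whereas ours must keep all values and gradients exactly consistent with one convex function. Overcoming this difference is the substance of the present paper. The subsequent passage from the dimension to a Bregman function follows \cite{Pisier,RST,SST}.

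The closest recent work is that of Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM}. Under an additional assumption they bound the optimization error from \emph{above} through the sequential fat-shattering dimension, and they obtain matching rates in several specific geometries. Smooth problems with mismatched $\ell_p$ norms are treated in \cite{Loginov,MBGM}. We know of no earlier lower bound on the oracle complexity which is nearly linear in this dimension for every set.

Several ideas in our proofs come from elsewhere. Lemma \ref{lem:resist} smooths the staggered maximum of \cite{NY,GN}. Lemma \ref{lem:chain} is modeled on the discrete Alexandrov--Bakelman--Pucci estimate \cite{KT}; it uses cells of prescribed measure \cite{AHA} and heavy-tailed sketches of $\ell_1$ \cite{Indyk,SWZ}. The stable sets of Lemma \ref{lem:stable} adapt the rank arguments of Littlestone \cite{Lit} and of Malliaris and Shelah \cite{MS}.

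\section{A Model Problem}\label{sec:Model}
Endow $\R^n$ with the maximum norm, and consider minimizing a convex loss over
\begin{equation}\label{eq:isotonic}
C_n:=\{x\in\R^n:\ 0\leq x_1\leq\dots\leq x_n\leq1\},
\end{equation}
as in isotonic regression. A typical loss is $f(x)=\frac1{pn}\sum_i|x_i-y_i|^p$, with $p>2$ and $y\in[0,1]^n$. Its gradient is not globally Lipschitz continuous, but on $C_n$ it has a Lipschitz constant independent of $n$. For general losses with the latter property, the conditional gradient method has error $O(1/k)$ uniformly in $n$. Can a suitable Bregman function, or any other device, improve the exponent uniformly in $n$? Example \ref{ex:isotonic} shows that no deterministic first-order method does so.

\section{Notation and Definitions}\label{sec:Notation}
\subsection{Basic Notation and Assumptions}
Throughout, $X$ is a real normed space, $B_X$ and $B_{X^*}$ are the closed unit balls of $X$ and of its dual, and $C\subseteq B_X$ is nonempty and convex. Other bounded convex sets reduce to this case by scaling. Entropy, denoted by $H$, uses natural logarithms.

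\subsection{Methods and Their Errors}
Let $\mathscr C_1$ be the class of convex $1$-Lipschitz functions on $X$, and $\mathscr C_2$ the class of convex differentiable functions on $X$ with a $1$-Lipschitz derivative. A \emph{$k$-step method} is a deterministic rule which chooses queries $x_1,\dots,x_k\in X$ and an output $x_{k+1}\in C$, each as a function of the values and subdifferentials of the objective at the preceding points. The rule may depend on $C$ and $k$ in any way. For $\kappa\in\{1,2\}$, put
\[
\Risk_\kappa(C,k):=\inf_{k\text{-step methods}}\ \sup_{f\in\mathscr C_\kappa}\Bigl(f(x_{k+1})-\inf_Cf\Bigr).
\]

\subsection{Trees}
\begin{defin}
Let $\emptyset\neq Z\subseteq B_X$ and $\theta>0$. We say that $Z$ \emph{$\theta$-shatters a tree of depth $n$} if there are $\phi_\sigma\in B_{X^*}$ and $\lambda_\sigma\in\R$, indexed by the sign sequences $\sigma$ of length less than $n$, and \emph{leaves} $z_\eps\in Z$, $\eps\in\{-1,1\}^n$, such that
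\[
\eps_{t+1}\bigl(\ip{\phi_{(\eps_1,\dots,\eps_t)}}{z_\eps}-\lambda_{(\eps_1,\dots,\eps_t)}\bigr)\geq\theta\qquad\text{for all }\eps\text{ and }0\leq t<n.
\]
The supremum of such $n\geq0$ is the \emph{sequential fat-shattering dimension} $\sfat(Z,\theta)$.
\end{defin}
The leaves are distinct, so $\sfat(Z,\theta)\leq\log_2|Z|$. Also, $\sfat(Z,\theta)=0$ if $\theta>1$. Joining two trees at a new root shows that, for nonempty $Z_1,Z_2\subseteq Z$ and $h\in B_{X^*}$,
\begin{equation}\label{eq:join}
\inf_{Z_1}h-\sup_{Z_2}h\geq2\theta\quad\Longrightarrow\quad\sfat(Z,\theta)\geq1+\min_{i=1,2}\sfat(Z_i,\theta).
\end{equation}

\subsection{Uniform Convexity}
\begin{defin}
A convex lower semicontinuous function $b:C\to[0,\Omega]$, where $0<\Omega<\infty$, is \emph{$q$-convex of size $\Omega$} if
\begin{equation}\label{eq:qconvex}
b\Bigl(\frac{x+y}2\Bigr)\leq\frac{b(x)+b(y)}2-\|x-y\|^q\qquad\text{for all }x,y\in C.
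\end{equation}
\end{defin}
For $q=2$ this is strong convexity, with a normalized parameter.

\section{An Accelerated Bregman Method}\label{sec:Method}
In this section $X$ is reflexive, $C$ is closed, $q\geq2$, and $b$ is $q$-convex of size $\Omega$. Let $F=f+g$, where $g:C\to]-\infty,\infty]$ is proper, convex and lower semicontinuous, and $f:C\to\R$ has subgradients $f'(x)\in X^*$ satisfying, for some $\kappa\in\{1,2\}$,
\begin{equation}\label{eq:descent}
0\leq f(y)-f(x)-\ip{f'(x)}{y-x}\leq2\|y-x\|^\kappa\qquad\text{for all }x,y\in C.
\end{equation}
Every $f\in\mathscr C_\kappa$ qualifies, but nothing is required outside $C$. The following method is a version of known ones \cite{NN,Nesterov,Tseng,dGJ}. We write it in dual averaging form, for which $b$ need not be differentiable.

\begin{alg}\label{alg:main}$\,$\\
\textbf{Input:} $k\in\N$. Set $\delta:=(\Omega/k)^{1/q}$ and $\lambda:=4k^{2-\kappa}\delta^{\kappa-q}$.\\
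\textbf{Step 0:} $x_0:=w_0:=\argmin_Cb$.\\
\textbf{Step $t$, $1\leq t\leq k$:} Let $u_t:=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}w_{t-1}$, and then
\[
w_t:=\argmin_{w\in C}\Bigl\{\lambda b(w)+\sum_{i=1}^ti\bigl(\ip{f'(u_i)}w+g(w)\bigr)\Bigr\},\qquad x_t:=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}w_t.
\]
\end{alg}

\begin{prop}\label{prop:upper}
In this setting, $F(x_k)-\inf_CF\leq16\,k^{1-\kappa}(\Omega/k)^{\kappa/q}$.
\end{prop}

\section{The Main Theorem and Several Corollaries}\label{sec:Results}
\begin{thm}\label{thm:main}
For each $\alpha\in]0,1[$ there is $c=c(\alpha)\geq3$ with the following property. Let $C$ be a convex subset of the unit ball of a real normed space, and suppose that $C$ $\theta$-shatters a tree of depth $N$. Then, for $\kappa\in\{1,2\}$ and all integers $k$,
\begin{equation}\label{eq:main}
1\leq k\leq\frac{\theta^\alpha N^{1-\alpha}}c\quad\Longrightarrow\quad\Risk_\kappa(C,k)\geq k^{1-\kappa}\Bigl(\frac\theta{(\ln N)^c}\Bigr)^\kappa.
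\end{equation}
\end{thm}

\begin{cor}\label{cor:necessity}
For each $q\in[2,\infty[$ and $\alpha\in]0,1[$ there is $c=c(q,\alpha)$ with the following property. Let $C\subseteq B_X$ be convex and $A\geq1$. Suppose that for one value of $\kappa\in\{1,2\}$,
\begin{equation}\label{eq:hyp}
\Risk_\kappa(C,k)\leq k^{1-\kappa}(A/k)^{\kappa/q}\qquad\text{for all }k\in\N.
\end{equation}
Then $C$ carries a $(q+\alpha)$-convex function of size $cA^{1+\alpha}$. If, in addition, $X$ is reflexive and $C$ is closed, then Algorithm \ref{alg:main} with this function has error at most $16k^{1-\kappa}(cA^{1+\alpha}/k)^{\kappa/(q+\alpha)}$, for both values of $\kappa$ and all $F=f+g$ as in Section \ref{sec:Method}.
\end{cor}

\begin{cor}\label{cor:exponent}
Let $X$ be reflexive and $C\subseteq B_X$ closed and convex. The infimum of the numbers $q\in[2,\infty[$ having the stated property is the same in the following three cases (with $\inf\emptyset=\infty$):
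\begin{enumerate}[(i)]
\item $\Risk_1(C,k)=O(k^{-1/q})$;
\item $\Risk_2(C,k)=O(k^{-1-2/q})$;
\item $C$ carries a $q$-convex function of finite size.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:finite}
For each $\alpha\in]0,1[$ there is $c=c(\alpha)$ with the following property. Let $\dim X=n<\infty$, let $C\subseteq B_X$ be closed and convex, and let $A\geq1$. Suppose that $\Risk_2(C,k)\leq A/k^2$ for all $k$, or that $\Risk_1(C,k)\leq\sqrt{A/k}$ for all $k$. Then there is a strongly convex, twice continuously differentiable function on $X$ whose restriction to $C$ is $2$-convex of size $cn^\alpha A$. With it, Algorithm \ref{alg:main} has error at most $16cn^\alpha A/k^2$ when $\kappa=2$.
\end{cor}

\begin{remark}
The proof of Theorem \ref{thm:main} also covers methods which see the germ of the objective at each query, and hence all its existing derivatives. For $\kappa=2$ the hard instances have globally Lipschitz gradients, whereas Proposition \ref{prop:upper} needs smoothness on $C$ only. After scaling, the corollaries apply to each bounded member of a telescopic family in the sense of \cite{RRD}.
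\end{remark}

\section{Examples}\label{sec:Examples}
\begin{expl}\label{ex:isotonic}
Consider \eqref{eq:isotonic} with $n=2^N$. Binary search for the position of the jump in a vector $(0,\dots,0,1,\dots,1)$ shows that $\sfat(C_n,1/2)\geq N$. Taking $\alpha=1/2$ and $N$ of order $k^2$ in Theorem \ref{thm:main}, we get
\[
\sup_n\Risk_2(C_n,k)\geq k^{-1}(\ln k)^{-O(1)}\qquad(k\geq3).
\]
This answers the question of Section \ref{sec:Model}.

Fixed lists of functionals do not detect this. Suppose that $C_n$ realizes all sign patterns with margin $\theta$ on functionals $h_1,\dots,h_m$ of $\ell_1$ norm at most $1$. Put $S_i(j):=\sum_{l\geq j}h_{i,l}$ and $s_j:=\sum_i\sum_{l\geq j}|h_{i,l}|\in[0,m]$ for $1\leq j\leq n+1$. With independent random signs, $m\theta\leq\E\max_j\sum_i\eps_iS_i(j)$. Moreover, $\sum_i|S_i(j)-S_i(j')|^2\leq|s_j-s_{j'}|$. Replacing the signs by Gaussian variables and comparing with Brownian motion on $[0,m]$ (Sudakov--Fernique) gives $\theta=O(m^{-1/2})$. So a bound of the form $\theta^2/k$ obtained from $k$ fixed functionals is only $O(k^{-2})$.
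\end{expl}

\begin{expl}
Let $C$ be the $\ell_1$ ball in $X=\ell_2$. The coordinate functionals give $\sfat(C,1/m)\geq m$, so Theorem \ref{thm:main} yields $\Risk_2(C,k)\geq k^{-3-o(1)}$. The exponent $3$ is the known optimal one for $\ell_1$ balls with Euclidean smoothness \cite{Loginov}. Rates like this correspond to $q<2$, and no function satisfies \eqref{eq:qconvex} with $q<2$ and finite size on a nondegenerate segment. This is the reason for the restriction $q\geq2$ in the corollaries.
\end{expl}

\section{Proofs}\label{sec:Proofs}
The first lemma reduces the theorem to a construction of affine functions. It is proved in Section \ref{sec:Appendix}.

\begin{lem}\label{lem:resist}
Fix $\gamma>0$, $m\in\N$ and $\kappa\in\{1,2\}$. One can assign to each list $\ell_1,\dots,\ell_i$, $i\leq m$, of $1$-Lipschitz affine functions on $X$ a function $f_i\in\mathscr C_\kappa$ so that the following holds. If $x_1,\dots,x_m,z\in X$ satisfy
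\begin{equation}\label{eq:chain}
\ell_i(x_j)\leq\ell_j(x_j)\ \ (j<i\leq m),\qquad\ell_m(x_m)\geq0,\qquad\ell_i(z)\leq-\gamma\ \ (i\leq m),
\end{equation}
then $f_i=f_j$ near $x_j$ whenever $j\leq i$, and $f_m(x_m)-f_m(z)\geq\frac\gamma2\bigl(\frac\gamma{16m}\bigr)^{\kappa-1}$.
\end{lem}

A branch of a shattered tree supplies affine functions which are negative at a common leaf, but gives no control of their values at earlier queries. Averaging along the branch makes these values small. However, making them as small as $\theta/k$, which would be negligible, costs a power of $k/\theta$ in depth. Subsection \ref{subsec:interp} removes the dependence of this cost on $k$, and Subsection \ref{subsec:tree} removes its dependence on $\theta$.

\subsection{Convex Interpolation with a Margin}\label{subsec:interp}
Let $N\geq3$ and $1\leq m<N$ be integers, and put
\[
d:=\lfloor8\log_2N\rfloor+1,\qquad\Lambda:=128d(1+\ln N)\geq d^2+1.
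\]
Let $x_0=0$ and $x_1,\dots,x_m\in X$. Let $|\cdot|_1\geq\dots\geq|\cdot|_m$ be equivalent norms on $X$, with distance functions $\dist_t$. Let $\mathscr E_t$ be the compact family of subspaces of $\spn\{x_1,\dots,x_t\}$ of dimension at most $d$. For a probability vector $p=(p_j)_{0\leq j<t}$, set
\[
\delta_t(p):=\min_{E\in\mathscr E_t}\sum_{j<t}p_j\dist_t(x_j-x_t,E).
\]

\begin{lem}\label{lem:chain}
Consider a Markov chain on $\{0,\dots,m\}$ which moves from $t\geq1$ to $j<t$ with probability $p^t_j$ and stops at $0$. Let $\Gamma(i,t)$ be the probability that the chain started at $i$ visits $t$, and let $a_t:=x_t-\sum_jp^t_jx_j$. Then, for each $i$,
\[
\sum_{t\geq1}\Gamma(i,t)\,\delta_t(p^t)\leq\frac\Lambda2\sum_{t\geq1}\Gamma(i,t)\,|a_t|_t.
\]
\end{lem}
\begin{proof}
Write $\delta_t:=\delta_t(p^t)$. For a function $u$ on the states, put $Du(t):=u(t)-\sum_jp_j^tu(j)$. Telescoping along the chain gives
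\begin{equation}\label{eq:green}
u(i)-u(0)=\sum_{t\geq1}\Gamma(i,t)Du(t).
\end{equation}
For real $u$, define the seminorm $\|u\|_{(t)}:=\sum_jp_j^t|u(j)-u(t)|$, with distance function $\dist_{(t)}$. Put $M_l:=|a_l|_l\,\Gamma(\cdot,l)$ for $1\leq l\leq m$. Then $DM_l(t)$ equals $|a_t|_t$ if $t=l$, and $0$ otherwise.

\emph{Step 1.} For each linear space $Y$ of real functions with $\dim Y\leq d$,
\begin{equation}\label{eq:lowrank}
\sum_l\dist_{(t)}(M_l,Y)\geq\delta_t.
\end{equation}
Indeed, let $\hat a_l:=a_l/|a_l|_l$, or $0$ if $a_l=0$. Then $|\hat a_l|_t\leq1$ for $l\leq t$, and \eqref{eq:green} gives $x_j-x_t=\sum_{l\leq t}(M_l(j)-M_l(t))\hat a_l$ for $j<t$. For any $\varphi_l\in Y$, the vectors $\sum_{l\leq t}(\varphi_l(j)-\varphi_l(t))\hat a_l$, $j<t$, span a member of $\mathscr E_t$. Hence $\delta_t\leq\sum_{l\leq t}\|M_l-\varphi_l\|_{(t)}$.

\emph{Step 2.} Let $c_1,\dots,c_m$ be independent symmetric random variables with $|c_l|\leq N$ and $\PP(|c_l|\geq y)=1/y$ for $y\in[1,N]$. Thus $\E|c_l|=1+\ln N$. We claim that $u:=\sum_lc_lM_l$ satisfies
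\begin{equation}\label{eq:far}
\PP\bigl(\dist_{(t)}(u,Y)\geq\delta_t/2\bigr)\geq1/4
\end{equation}
for each $Y$ as above. Assume that $\delta_t>0$, and let $y_l:=\dist_{(t)}(M_l,Y)$. By \eqref{eq:lowrank}, the numbers $y_l$ which are at least $\delta_t/(2N)$ have sum at least $\delta_t/2$. For these $l$, the independent events $|c_l|y_l\geq\delta_t/2$ have probabilities $\min\{1,2y_l/\delta_t\}$, whose sum is at least $1$. So one of them occurs with probability at least $1-1/e>1/2$. Given all the absolute values and all the other signs, the triangle inequality shows that $\dist_{(t)}(u,Y)\geq|c_l|y_l$ for at least one sign of $c_l$. This proves \eqref{eq:far}.

Take independent copies $u_1,\dots,u_d$ of $u$. Call $l\in\{1,\dots,d\}$ \emph{$t$-good} if
\[
\dist_{(t)}(u_l,\spn\{u_1,\dots,u_{l-1}\})\geq\delta_t/2.
\]
The expected number of $t$-good indices is at least $d/4$. Hence the event $Q_t$ that there are at least $d/8>\log_2N$ of them has probability at least $1/8$.

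\emph{Step 3.} Fix $u_1,\dots,u_d$, and put $u_w:=\sum_lw_lu_l$ for $w\in\{0,1\}^d$. The convex piecewise affine function
\[
\varphi\longmapsto2^{-d}\sum_w\max_t\bigl(u_w(t)-\varphi(t)\bigr)+\frac1{m+1}\sum_t\varphi(t),\qquad\varphi\in\R^{\{0,\dots,m\}},
\]
is bounded below, so it has a minimizer $\varphi$. Let $P_t$ be the set of $w$ for which $\varphi-u_w$ attains its minimum at $t$. Lowering $\varphi(t)$ slightly shows that $|P_t|\geq2^d/(m+1)\geq2^d/N$.

Let $\beta_t:=\sum_l|Du_l(t)|$. For $t\geq1$ and $w\in P_t$,
\[
0\leq\|\varphi-u_w\|_{(t)}=-D(\varphi-u_w)(t)\leq\beta_t-D\varphi(t).
\]
If $Q_t$ occurs, the pigeonhole principle gives distinct $w,w'\in P_t$ which differ only at $t$-good indices. Considering the last index at which they differ, we get $\|u_w-u_{w'}\|_{(t)}\geq\delta_t/2$. Therefore $\beta_t-D\varphi(t)\geq\frac14\delta_t1_{Q_t}$ in all cases. Multiplying by $\Gamma(i,t)$ and using \eqref{eq:green},
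\[
\frac14\sum_{t\geq1}\Gamma(i,t)\delta_t1_{Q_t}\leq\sum_{t\geq1}\Gamma(i,t)\beta_t+\varphi(0)-\varphi(i)\leq2\sum_{t\geq1}\Gamma(i,t)\beta_t.
\]
The last inequality holds because $\varphi(0)-\varphi(i)\leq u_w(0)-u_w(i)$ for $w\in P_0$. Now take expectations of the outer terms, using $\E\beta_t=d(1+\ln N)|a_t|_t$.
\end{proof}

\begin{lem}\label{lem:interp}
Put $v_0:=0$. For $1\leq i\leq m$ one can choose a number $v_i\geq0$, a functional $h_i$ in the dual unit ball of $|\cdot|_i$, and a subspace $E_i\ni x_i$ with $\dim E_i\leq\Lambda$, all depending only on $N$ and $(x_j,|\cdot|_j)_{j\leq i}$, such that
\begin{equation}\label{eq:interp}
v_j\geq v_i+\ip{h_i}{x_j-x_i}+\Lambda^{-1}\dist_i(x_j-x_i,E_i)\qquad(0\leq j<i).
\end{equation}
\end{lem}
\begin{proof}
Define recursively
\[
v_i:=\min_p\Bigl\{\sum_{j<i}p_jv_j+\Bigl|x_i-\sum_{j<i}p_jx_j\Bigr|_i-\frac2\Lambda\delta_i(p)\Bigr\},
\]
and let $p^i$ be a minimizing probability vector. For the chain with these transitions, $Dv(t)=|a_t|_t-2\delta_t(p^t)/\Lambda$. So $v_i\geq0$ by \eqref{eq:green} and Lemma \ref{lem:chain}.

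Consider the vectors
\[
\Bigl(v_j-v_i-\ip h{x_j-x_i}-\frac2\Lambda\dist_i(x_j-x_i,E)\Bigr)_{0\leq j<i},
\]
where $h$ runs through the dual unit ball of $|\cdot|_i$ and $E$ through $\mathscr E_i$. They form a compact set. By the definition of $v_i$, every probability vector has a nonnegative scalar product with one of them. By separation, their convex hull meets the nonnegative orthant. Thus there are $h_i$ in the dual unit ball and a finitely supported random $E\in\mathscr E_i$ such that
\[
v_j-v_i-\ip{h_i}{x_j-x_i}\geq\frac2\Lambda\,\E\dist_i(x_j-x_i,E)\qquad(0\leq j<i).
\]
Let $E'$ be the sum of $d$ independent copies of $E$. For each $j$, Markov's inequality shows that $\dist_i(x_j-x_i,E')>2\E\dist_i(x_j-x_i,E)$ with probability at most $2^{-d}<1/N$. Choose $E'$ for which this happens for no $j$, and let $E_i:=E'+\R x_i$.
\end{proof}

\subsection{Extracting Functionals from a Tree}\label{subsec:tree}
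We now fix the data of Theorem \ref{thm:main}, writing $\theta_0$ for the given margin, and an integer $k$ in the range \eqref{eq:main}. This range is nonempty only if $N\geq c$ and $\theta_0\geq N^{-1/\alpha}$. So we may assume that $N$ is as large as we wish in terms of $\alpha$, and we do so without further comment. Constants in $O(\cdot)$ depend only on $\alpha$. Put
\[
R:=N^{\alpha/4},\qquad s:=R^{\alpha/2},\qquad r:=\lceil16/\alpha^2\rceil,
\]
and let $W$ be the power of $2$ in $[R^3,2R^3[$. Note that $s^{r/2}\geq N$.

Let $Z_0$ be the set of leaves of the given tree, and $n_j:=\sfat(Z_0,R^j\theta_0)$. Then $n_0=N$, and $n_j=0$ for large $j$. Take the first $j$ with $n_{j+1}\leq R^{-\alpha}n_j$, and put
\[
n:=n_j,\qquad\theta:=R^j\theta_0,\qquad\rho:=R\theta.
\]
Then $n\geq R^{-j\alpha}N>0$. Hence $\theta\leq1$ and $n\geq\theta_0^\alpha N$. Fix a tree of depth $n$ which is $\theta$-shattered by $Z_0$, and let $Z\subseteq Z_0$ be its set of leaves. We have
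\begin{equation}\label{eq:scale}
kR^4\leq n\leq N,\qquad\theta\geq\theta_0\geq N^{-1/\alpha},\qquad\sfat(Z,\rho)\leq n/s^2.
\end{equation}

Let $z=z_\eps$ be a uniformly random leaf in $Z$, and $\phi_t:=\phi_{(\eps_1,\dots,\eps_t)}$. All random objects below are functions of $z$. Intervals of times consist of integers. A \emph{dyadic interval} has the form $[i\Delta,(i+1)\Delta[$, with $\Delta$ a power of $2$. It is a \emph{block} if $\Delta=W$. We write $t[\Delta]:=\Delta\lfloor t/\Delta\rfloor$.

Call a nonempty set $V\subseteq Z$ \emph{stable} if $\sfat(V',\rho)=\sfat(V,\rho)$ for every $V'\subseteq V$ with $|V'|>e^{-s}|V|$. An algebra $\F$ of subsets of $Z$ is stable if all its atoms are. Let $\Phi(\F)$ be the expectation of $\sfat(V,\rho)$, where $V$ is the atom containing $z$. Refining $\F$ does not increase $\Phi(\F)$.

\begin{lem}\label{lem:stable}
\begin{enumerate}[(i)]
\item If $\F$ is stable, $y=\E[z|\F]$, and $h\in B_{X^*}$ is $\F$-measurable, then
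\begin{equation}\label{eq:conc}
\PP\bigl(|\ip h{z-y}|\geq3\rho\,\big|\,\F\bigr)\leq2e^{-s}.
\end{equation}
\item Every algebra $\F$ has a stable refinement $\F'$ with $H(\F'|\F)\leq(1+s)(\Phi(\F)-\Phi(\F'))$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Work in one atom. The variable $\ip h{z-y}$ has mean zero and is at least $-2$. So the set where it is at most $\rho$ has proportion at least $\rho/(\rho+2)>e^{-s}$. By stability and \eqref{eq:join}, the set where it is at least $3\rho$ has proportion at most $e^{-s}$. The same applies to $-h$.

(ii) If an atom is not stable, split off a subset of proportion $p>e^{-s}$ and smaller dimension. Conditionally on the atom, this adds entropy at most $p(1+\ln(1/p))\leq p(1+s)$ and lowers $\Phi$ by at least $p$. Since $Z$ is finite, repeated splitting terminates.
\end{proof}

Given stable algebras $\F_0\subseteq\F_1\subseteq\cdots$, put $y_t:=\E[z|\F_t]$. For a set $T$ of times, let
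\[
K(T,j):=\{h\in B_{X^*}:\ |\ip h{y_i}|\leq\rho\text{ for all }i\in T\text{ with }0\leq i\leq j\}.
\]
This set is convex, symmetric and weak$^*$ compact. It is determined by $\F_j$ and decreases with $j$.

\begin{lem}\label{lem:decomp}
There are an index set $\WW$ with $|\WW|\leq(\ln N)^{O(1)}$, nonrandom unions of blocks $T_\omega$, $\omega\in\WW$, and a rule with the following properties. Given $t<n$ and stable algebras $\F_0\subseteq\dots\subseteq\F_t$ such that $\phi_t$ is $\F_t$-measurable, the rule produces $\F_t$-measurable $\phi_t^\omega,\psi_t^\omega\in B_{X^*}$, $\omega\in\WW$, such that:
\begin{enumerate}[(i)]
\item $\phi_t^\omega\in K(T_\omega,t[W])$, and $\phi_t^\omega=0$ if $t\notin T_\omega$;
\item along a given filtration, $\psi_t^\omega$ is the same for all $t$ in a block;
\item outside an event of probability at most $8|\WW|/\sqrt s$, the functional $\phi_t$ is a linear combination of the $\phi_t^\omega$ and $\psi_t^\omega$ with coefficients of absolute value at most $20^{r+1}$.
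\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: records.} Fix $a\leq t$. For a nonrandom $h\in B_{X^*}$, let $\tau_0:=a$, and let $\tau_{i+1}$ be the first $j\in]\tau_i,t]$ with $|\ip h{y_j-y_{\tau_i}}|>4\rho$, or $\infty$ if there is none. Let $J(h)$ be the number of finite $\tau_i$ with $i\geq1$. For $a\leq j\leq t$, the \emph{record} $L_j(h)$ is the list of pairs $(\tau_i,\lfloor\ip h{y_{\tau_i}}/\rho\rfloor)$ with $i\geq1$ and $\tau_i\leq j$.

If $\tau_i<\infty$, then \eqref{eq:conc} shows that $(|\ip h{z-y_{\tau_i}}|-3\rho)_+$ has conditional mean at most $4e^{-s}$ given $\F_{\tau_i}$. By Jensen's and Doob's inequalities,
\[
\PP(\tau_{i+1}<\infty\,|\,\F_{\tau_i})\leq4e^{-s}/\rho\leq e^{-s/2}.
\]
Hence $\E[e^{sJ(h)/4}|\F_a]\leq2$.

Now let $v\in B_{X^*}$ be random, and put $\pi(h):=\PP(v=h|\F_a)$. Then
\[
\E\bigl[\pi(v)e^{sJ(v)/4}\bigr]\leq\E\sum_h\pi(h)e^{sJ(h)/4}\leq2.
\]
Jensen's inequality for the logarithm gives the first of the bounds
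\begin{equation}\label{eq:record}
\E J(v)\leq\frac4s\bigl(H(v|\F_a)+1\bigr),\qquad H(L_t(v))\leq O(\ln N)\bigl(\E J(v)+1\bigr).
\end{equation}
The second holds because the record, followed by an end symbol, is a prefix code word of length $J(v)+1$ over an alphabet of size $N^{O(1)}$.

\emph{Step 2: the index set.} A \emph{frame} is a pair $(\Delta,T)$, where $\Delta\geq W$ is a power of $2$ and $T$ is a union of dyadic intervals of length $\Delta$. Its children are a copy of itself and, for each power of two $\Delta'\in[W,\Delta[$, the frame
\[
(\Delta',T'),\qquad T':=\{i\in T:\lfloor i/\Delta'\rfloor\text{ is odd}\}.
\]
The root is $(\Delta_0,[0,\Delta_0[)$, where $\Delta_0$ is the power of $2$ in $[n,2n[$. Let $\WW$ consist of the nodes of generations $0,\dots,r$, and let $T_\omega$ be the second component of $\omega$. Then $|\WW|\leq(\ln N)^{O(1)}$.

\emph{Step 3: the recursion.} If $t\notin T_\omega$, put $\phi_t^\omega=\psi_t^\omega=0$. Each node $\omega=(\Delta,T)$ of generation $e$ with $t\in T$ will receive an $\F_t$-measurable functional $u$ such that, with $a:=t[\Delta]$,
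\begin{equation}\label{eq:invariant}
u\in K(T,a-1),\qquad H(u|\F_a)\leq H_e:=\max\{\sqrt s,Ns^{-e/2}\}.
\end{equation}
The root receives $\phi_t$, whose entropy is at most $n\ln2\leq N$.

At such a node, let $\psi_t^\omega$ maximize $\ip\cdot{y_a}$ over $K(T,a-1)$. Choose it to be $\F_a$-measurable and to depend on $t$ only through $a$. This gives (ii). By symmetry of $K(T,a-1)$, there is $\lambda\in[-1,1]$, determined by $u$ and $\F_a$, such that
\[
v:=\tfrac12(u-\lambda\psi_t^\omega)\in K(T,a-1),\qquad\ip v{y_a}=0,\qquad H(v|\F_a)\leq H_e.
\]

If $e=r$, put $\phi_t^\omega:=\frac14v1_{\{J(v)=0\}}$. This functional lies in $K(T,t)$. By \eqref{eq:record} and $H_r=\sqrt s$, we have $u=\lambda\psi_t^\omega+8\phi_t^\omega$ outside an event of probability at most $8/\sqrt s$.

If $e<r$, let $\G_j$ be the algebra generated by $\F_j$ and $L_j(v)$, and put $U_j:=\E[v|\G_j]$, for $a\leq j\leq t$. These algebras increase from $\G_a=\F_a$ and are contained in $\F_t$. For $i\in T$ with $i\leq j$, the number $\ip v{y_i}$ is within $5\rho$ of a $\G_j$-measurable number. For $i<a$ this number is $0$, and for $i\geq a$ it is read from the record. Since $y_i$ is $\G_j$-measurable, $|\ip{v-U_j}{y_i}|\leq10\rho$. Taking a further conditional expectation, we obtain
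\begin{equation}\label{eq:pieces}
v-U_j\in10K(T,j),\qquad U_{j'}-U_j\in10K(T,j)\qquad(a\leq j\leq j'\leq t).
\end{equation}
Write
\[
v=U_a+\sum_{\Delta'}\bigl(U_{t[\Delta']}-U_{t[2\Delta']}\bigr)+\bigl(v-U_{t[W]}\bigr),
\]
where $\Delta'$ runs through the powers of two in $[W,\Delta[$. The term indexed by $\Delta'$ vanishes unless $t\in T'$. Put $\phi_t^\omega:=(v-U_{t[W]})/10$, which satisfies (i). Pass $U_a$ to the copy of the frame; it satisfies \eqref{eq:invariant} with zero entropy. If $t\in T'$, pass $u':=(U_{t[\Delta']}-U_{t[2\Delta']})/10$ to the child $(\Delta',T')$.

We check \eqref{eq:invariant} for $u'$. The set $T'$ does not meet $[t[2\Delta'],t[\Delta'][$, so \eqref{eq:pieces} gives $u'\in K(T',t[\Delta']-1)$. Moreover, $u'$ is determined by $\F_{t[\Delta']}$ and $L_t(v)$. By \eqref{eq:record},
\[
H(u'|\F_{t[\Delta']})\leq O(\ln N)(1+H_e/s)\leq\max\{\sqrt s,H_e/\sqrt s\}=H_{e+1}.
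\]

Thus, outside the exceptional events of generation $r$, each $u=\lambda\psi_t^\omega+2v$ is a combination of $\psi_t^\omega$, $\phi_t^\omega$ and the functionals passed to the children, with coefficients of absolute value at most $20$. Iterating from the root proves (iii).
\end{proof}

Denote by $|x|_{T,a}:=\max_{h\in K(T,a)}\ip hx$ the equivalent norm whose dual unit ball is $K(T,a)$. Put $\nu:=R^{-5/4}$.

\begin{lem}\label{lem:blocks}
There are stable algebras $\F_0\subseteq\dots\subseteq\F_n$, a nonrandom union of blocks $T\subseteq[0,n[$, and a number $\beta\in]0,1]$ with $1/\beta\leq(\ln N)^{O(1)}$, with the following properties. To each block $I=[a,a+W[\,\subseteq T$ there correspond an $\F_{a+W}$-measurable functional $G_I\in K(T,a)$ and an event in $\F_{a+W}$, on which $I$ is called usable, such that:
\begin{enumerate}[(i)]
\item for each $\F_a$-measurable $w\in X$ with $|w|_{T,a}\leq1$, we have $\PP(|\ip{G_I}w|>\nu)\leq2e^{-\sqrt R/2}$;
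\item with probability at least $\beta/7$, there are at least $k+1$ usable blocks, and $\ip{G_I}z\leq-\beta\theta/10$ for every usable $I$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: the filtration.} Put $\zeta:=\theta/N$. Let $\F_0$ be the stable refinement of the trivial algebra given by Lemma \ref{lem:stable}. Suppose that $\F_0,\dots,\F_t$ have been built and that $\eps_1,\dots,\eps_t$ are $\F_t$-measurable. Lemma \ref{lem:decomp} then supplies $\phi_t^\omega$ and $\psi_t^\omega$. Call $t$ \emph{balanced} if $\PP(\eps_{t+1}=1|\F_t)\in[1/8,7/8]$. Obtain $\F_{t+1}$ by three successive refinements:
\begin{enumerate}[(a)]
\item reveal $\eps_{t+1}$;
\item if $t$ is balanced, reveal $\lfloor\ip hz/\zeta\rfloor$ for all $h\in\{\phi_t^\omega,\psi_t^\omega:\omega\in\WW\}$;
\item pass to the stable refinement of Lemma \ref{lem:stable}.
\end{enumerate}

Let $n_*$ be the number of balanced times. By \eqref{eq:scale}, all the stable refinements together add entropy at most $(1+s)\sfat(Z,\rho)\leq n/10$. At an unbalanced time, (a) adds at most $0.4$. At a balanced time, (a) and (b) add at most $O(|\WW|\ln N)$. Since $H(\F_n)=n\ln2>0.69n$, we conclude that
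\begin{equation}\label{eq:balanced}
\E n_*\geq n(\ln N)^{-O(1)}.
\end{equation}

\emph{Step 2: the choice of a frame.} Define the $\F_t$-measurable seminorm
\[
\fl_t(h):=\E\bigl[|\ip h{y_{t+1}-y_t}|\,\big|\,\F_t\bigr],\qquad h\in X^*.
\]
If $t$ is balanced, then shattering and Jensen's inequality give $\fl_t(\phi_t)\geq2\cdot\frac18\cdot\frac78\cdot2\theta\geq\theta/3$. If an earlier time in the same block was balanced, then $\fl_t(\psi_t^\omega)\leq\zeta$, by (b) and Lemma \ref{lem:decomp}(ii). When both conditions hold and the exceptional event of Lemma \ref{lem:decomp}(iii) does not occur, it follows that
\[
\sum_{\omega\in\WW}\min\{\fl_t(\phi_t^\omega),\theta\}\geq20^{-r-2}\theta.
\]
Discard the times in a final incomplete block, the first balanced time of each complete block, and the exceptional times. The expected number discarded is at most $W+n/W+8n|\WW|/\sqrt s$, which is less than $\frac12\E n_*$ by \eqref{eq:scale} and \eqref{eq:balanced}. Hence there are a nonrandom $\omega$ and a number $\beta$ as in the statement such that
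\begin{equation}\label{eq:fluct}
\E\sum_{t\in T}\min\{\fl_t(e_t),\theta\}\geq\beta\theta n.
\end{equation}
Here $T$ is the union of the blocks contained in $T_\omega\cap[0,n[$, and $e_t:=\phi_t^\omega$ if $t$ is balanced, $e_t:=0$ otherwise. For $t\in T$ we have $e_t\in K(T,t[W])$ and, by (b),
\begin{equation}\label{eq:pinned}
|\ip{e_t}{z-y_{t+1}}|\leq\zeta.
\end{equation}

\emph{Step 3: the functionals.} Put
\[
M:=2R^{5/4}\theta,\qquad\chi_t:=\sign\ip{e_t}{y_{t+1}-y_t},\qquad\xi_t:=\tfrac12\bigl(\chi_t-\E[\chi_t|\F_t]\bigr).
\]
Let $I=[a,a+W[\,\subseteq T$. If $|\ip{e_t}{y_t}|>M$ for some $t\in I$, take the first such $t$ and let $G_I:=-\nu\sign(\ip{e_t}{y_t})\,e_t$. Otherwise let $G_I:=-W^{-1}\sum_{t\in I}\xi_te_t$. In both cases $G_I\in K(T,a)$.

Let $w$ be as in (i). In the first case $|\ip{G_I}w|\leq\nu$. For the second, note that the $\xi_t\ip{e_t}w$, $t\in I$, are martingale differences bounded by $1$. Since $W\nu^2\geq\sqrt R$, Azuma's inequality proves (i).

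\emph{Step 4: usable blocks.} Define
\[
Y_t:=\xi_t\Bigl(\ip{e_t}{y_t}1_{\{|\ip{e_t}{y_t}|\leq M\}}+\ip{e_t}{y_{t+1}-y_t}\Bigr),
\]
and call $I$ usable if $\sum_{t\in I}Y_t\geq\beta\theta W/8$. We have $\E[Y_t|\F_t]=\frac12\fl_t(e_t)$. By \eqref{eq:conc}, $\E[Y_t^2|\F_t]\leq2M^2+2(9\rho^2+8e^{-s})\leq3M^2$. Chebyshev's inequality yields
\[
\PP\Bigl(\Bigl|\sum_{t\in I}\bigl(Y_t-\tfrac12\fl_t(e_t)\bigr)\Bigr|>\frac{\beta\theta W}8\Bigr)\leq\frac{768}{\beta^2\sqrt R}\leq\frac\beta6.
\]
By \eqref{eq:fluct}, the expected number of blocks with $\sum_{t\in I}\fl_t(e_t)\geq\beta\theta W/2$ is at least $\beta n/(2W)$. There are at most $n/W$ blocks in $T$, so the expected number of usable blocks is at least $\beta n/(3W)$. Consequently, with probability at least $\beta/6$ their number is at least $\beta n/(6W)$. This is at least $k+1$ by \eqref{eq:scale}.

Finally, \eqref{eq:conc} shows that, outside an event of probability at most $2ne^{-s}$, we have $|\ip{e_t}{z-y_t}|\leq3\rho$ for all $t\in T$. Let $I$ then be usable. In the first case of Step 3, $\ip{G_I}z\leq-\nu(M-3\rho)\leq-\theta$. In the second, $Y_t=\xi_t\ip{e_t}{y_{t+1}}$ on $I$, and \eqref{eq:pinned} gives $\ip{G_I}z\leq-\beta\theta/8+\zeta\leq-\beta\theta/10$. This proves (ii).
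\end{proof}

\subsection{Proofs of the Theorem and Its Corollaries}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Keep the setting of Subsection \ref{subsec:tree} and the objects of Lemma \ref{lem:blocks}. Fix a $k$-step method, and put
\[
m:=k+1<N,\qquad\gamma:=\beta\theta/40,\qquad\eta:=2\Lambda^2\nu.
\]
We pass through the blocks of $T$ in order and construct one affine function for each usable block, stopping when there are $m$ of them.

Suppose that at the start of $I=[a,a+W[$ we have $\F_a$-measurable $x_j$, $|\cdot|_j$ and $\ell_j$ for $1\leq j<i$. Let $x_i$ be the $i$th point produced by the method on the function $f_{i-1}$ of Lemma \ref{lem:resist}; for $i=1$ it is the initial query. Tentatively set $|\cdot|_i:=|\cdot|_{T,a}$. These norms decrease with $a$, so Lemma \ref{lem:interp} supplies $v_i$, $h_i\in K(T,a)$ and $E_i$.

Choose an Auerbach basis $(w_l)$ of $(E_i,|\cdot|_i)$, and extend its biorthogonal functionals by the Hahn--Banach theorem. Thus $|w_l|_i=1$ and $w_l^*\in K(T,a)$. For $0\leq j<i$, choose $w_j'$ with $|w_j'|_i\leq1$ and
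\[
x_j-x_i\in E_i+\dist_i(x_j-x_i,E_i)\,w_j'.
\]
All these choices are made $\F_a$-measurably.

If $I$ is not usable, discard the tentative choices and move to the next block. If $I$ is usable but $|\ip{G_I}w|>\nu$ for one of the vectors $w=w_l$ or $w=w_j'$, abandon the construction. Otherwise keep the choices and define
\[
G':=G_I-\sum_l\ip{G_I}{w_l}w_l^*,\qquad\ell_i(x):=\tfrac12\Bigl(\ip{G'}x+\eta\bigl(v_i+\ip{h_i}{x-x_i}\bigr)\Bigr).
\]
These decisions and objects are $\F_{a+W}$-measurable. The Lipschitz constant of $\ell_i$ is at most $(1+\Lambda\nu+\eta)/2\leq1$.

The functional $G'$ vanishes on $E_i$, which contains $x_i$. So $\ell_i(x_i)=\eta v_i/2\geq0$. Moreover, $|\ip{G'}{w_j'}|\leq(1+\Lambda)\nu\leq\eta/\Lambda$. Therefore \eqref{eq:interp} gives, for $1\leq j<i$,
\[
\ell_i(x_j)\leq\frac\eta2\Bigl(\Lambda^{-1}\dist_i(x_j-x_i,E_i)+v_i+\ip{h_i}{x_j-x_i}\Bigr)\leq\frac{\eta v_j}2=\ell_j(x_j).
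\]

By Lemma \ref{lem:blocks}(i), the probability of abandoning is at most $2n(\Lambda+m)e^{-\sqrt R/2}$. Since $a\in T$, \eqref{eq:conc} shows that an $\F_a$-measurable $h\in K(T,a)$ satisfies $|\ip hz|\leq4\rho$ except with probability $2e^{-s}$. Apply this to $h_i$ and the $w_l^*$ in every block. The total probability of all these failures is less than $\beta/7$. Hence there is a leaf $z$ for which none of them occurs and the event in Lemma \ref{lem:blocks}(ii) holds. Fix such a leaf.

For it, all of $\ell_1,\dots,\ell_m$ are constructed. The case $j=0$ of \eqref{eq:interp} gives $v_i-\ip{h_i}{x_i}\leq0$. Thus
\[
2\ell_i(z)\leq-\frac{\beta\theta}{10}+4\rho(\Lambda\nu+\eta)\leq-\frac{\beta\theta}{10}+12\Lambda^2R^{-1/4}\theta\leq-2\gamma.
\]
We have verified \eqref{eq:chain}. By Lemma \ref{lem:resist}, $f_m$ and $f_{i-1}$ agree near $x_1,\dots,x_{i-1}$. By induction, the method applied to $f_m$ produces exactly $x_1,\dots,x_m$. Since $z\in C$, its error is at least $\frac\gamma2(\frac\gamma{16m})^{\kappa-1}$. As $m\leq2k$ and $\gamma\geq\theta_0(\ln N)^{-O(1)}$, this proves \eqref{eq:main}.
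\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:necessity}]
Here $c_1,c_2,\dots$ depend only on $q$ and $\alpha$. Let $0<\theta\leq1$, and let $N\in\N$ satisfy $N\leq\sfat(C,\theta)$. Apply Theorem \ref{thm:main} with a small exponent $\alpha_1$ and with $k:=\lfloor\theta^{\alpha_1}N^{1-\alpha_1}/c(\alpha_1)\rfloor$. Either $k=0$, or \eqref{eq:hyp} gives $k\leq A\theta^{-q}(\ln N)^{qc(\alpha_1)}$. In both cases $N^{1-2\alpha_1}\leq c_1A\theta^{-q-\alpha_1}$. For $\alpha_1$ small enough, it follows that
\begin{equation}\label{eq:sfatbound}
\sfat(C,\theta)\leq c_2A^{1+\alpha/2}\theta^{-q_1},\qquad q_1:=q+\alpha/3>2.
\end{equation}

Let
\[
S_n:=\sup\ \E\sup_{x\in C}\frac1n\sum_{i=1}^n\eps_i\ip{h_i}x,
\]
where the $\eps_i$ are independent uniform signs and the outer supremum is over all $h_i\in B_{X^*}$ depending only on $\eps_1,\dots,\eps_{i-1}$. The sequential covering and chaining theorems of \cite{RST} state that, for an absolute constant $c_0$ and all $\delta\in]0,1]$,
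\[
S_n\leq c_0\Bigl(\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{\sfat(C,t/2)\ln(2en/t)}\,dt\Bigr).
\]
Take $\delta:=(A^{1+\alpha/2}\ln(en)/n)^{1/q_1}$. Then \eqref{eq:sfatbound} gives $S_n\leq c_3\delta$; if $\delta>1$, use $S_n\leq1$ instead. So for each $\rho\in]0,1]$ there is a positive integer $n(\rho)\leq c_4A^{1+\alpha}\rho^{-q-2\alpha/3}$ with $S_{n(\rho)}\leq\rho/2$.

Consider a finite $C$-valued martingale $M_i=M_{i-1}+\eps_iv_i$, where $v_i$ depends on $\eps_1,\dots,\eps_{i-1}$, and denote its final value by $M$. Call $i$ active if $\|v_i\|>\rho$, and let $Q$ be the number of active indices. For active $i$, choose $h_i\in B_{X^*}$ norming $v_i$. Then
\[
\rho\,\E Q\leq\E\sum_{i\text{ active}}\eps_i\ip{h_i}M.
\]
Divide the active indices into consecutive groups of size $n:=n(\rho)$, padding the last one with zero functionals. We may draw the signs of the active and inactive steps from two independent sequences. Conditioning on the latter shows that each group, given the history at its start, contributes at most $nS_n\leq n\rho/2$ in expectation. Hence $\rho\,\E Q\leq(\E Q/n+1)n\rho/2$, that is, $\E Q\leq n(\rho)$. Since $\|v_i\|\leq1$,
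\[
\E\sum_i\|2v_i\|^{q+\alpha}\leq\sum_{l\geq1}(4\cdot2^{-l})^{q+\alpha}n(2^{-l})\leq c_5A^{1+\alpha}=:\Omega.
\]

Following \cite{Pisier}, let $V(x)\in[0,\Omega]$ be the supremum of the left-hand side over all such martingales starting at $x\in C$. Joining martingales which start at $x$ and at $y$ gives
\[
V\Bigl(\frac{x+y}2\Bigr)\geq\frac{V(x)+V(y)}2+\|x-y\|^{q+\alpha}.
\]
So $\Omega-V$ satisfies \eqref{eq:qconvex} with exponent $q+\alpha$, and so does its lower semicontinuous envelope $b$ on $C$. Being lower semicontinuous and midpoint convex, $b$ is convex. The last assertion follows from Proposition \ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
By Proposition \ref{prop:upper}, (iii) implies (i) and (ii) with the same $q$. By Corollary \ref{cor:necessity}, each of (i) and (ii) implies (iii) with $q+\alpha$, for every $\alpha\in]0,1[$.
\end{proof}

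\begin{proof}[Proof of Corollary \ref{cor:finite}]
By John's theorem there is a Euclidean norm with $\|\cdot\|\leq|\cdot|\leq\sqrt n\|\cdot\|$. If $A\geq n$, use $4|\cdot|^2$. Otherwise put $q:=2+\alpha/3$. Corollary \ref{cor:necessity} gives a $q$-convex function $b_0$ of size $\Omega=c_1n^{\alpha/3}A$. Let
\[
b_1(x):=\min_{y\in C}\{b_0(y)+|x-y|^2\},\qquad x\in X.
\]
This function is nonnegative and convex, and has a Lipschitz gradient.

Put $\sigma:=n^{-2}$ and let $\|v\|=1$. Let $y_\pm$ be the minimizers corresponding to $x\pm\sigma v$. At least one of $y_+-y_-$ and $2\sigma v-(y_+-y_-)$ has norm at least $\sigma$. Testing $b_1(x)$ with $(y_++y_-)/2$ therefore gives
\begin{equation}\label{eq:second}
b_1(x+\sigma v)+b_1(x-\sigma v)-2b_1(x)\geq2\min\{\sigma^q,\sigma^2/4\}\geq\sigma^q/2.
\end{equation}

Let $\xi$ have density proportional to $e^{-\|\cdot\|/\sigma}$, and put $b_2(x):=\E b_1(x+\xi)$. Then $b_2$ is twice continuously differentiable and satisfies \eqref{eq:second}. Since $\E|\xi|^2\leq n\cdot n(n+1)\sigma^2\leq2$, we have $0\leq b_2\leq\Omega+2$ on $C$. A shift of norm at most $\sigma$ changes the density by a factor of at most $e$, and $b_1''\succeq0$ almost everywhere. So $b_2''(x+tv)(v,v)\leq e\,b_2''(x)(v,v)$ for $|t|\leq\sigma$. Integrating against $\sigma-|t|$ and using \eqref{eq:second}, we get
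\[
b_2''(x)(v,v)\geq\frac{\sigma^{q-2}}{2e}=\frac{n^{-2\alpha/3}}{2e}.
\]
Thus $b:=16e\,n^{2\alpha/3}b_2$ satisfies \eqref{eq:qconvex} with exponent $2$ on all of $X$, and has the required size on $C$. Apply Proposition \ref{prop:upper}.
\end{proof}

\section{Conclusions}\label{sec:Conclusions}
We have shown that the trees which obstruct online learning over a bounded convex set also obstruct the deterministic minimization of a single convex function over it, with arbitrarily small polynomial losses. For rates no faster than $k^{-2}$ in the smooth case and $k^{-1/2}$ in the Lipschitz case, the uniform convexity hypothesis of Bregman methods is therefore necessary, up to such losses, for every deterministic first-order method.

Three questions are not settled here. Our adversary reacts to the queries, so the proof does not cover randomized methods. We do not know whether the losses governed by $\alpha$ can be made logarithmic. Finally, when $\sfat(C,\theta)$ grows more slowly than $\theta^{-2}$, Theorem \ref{thm:main} still applies, but we have not proved a matching upper bound for all sets; see \cite{BGMM} for results in this direction.

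\section{Appendix}\label{sec:Appendix}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
Put $A_t:=t(t+1)/2$, $r_t:=\|w_t-w_{t-1}\|$, and
\[
F_t(w):=f(u_t)+\ip{f'(u_t)}{w-u_t}+g(w)\leq F(w),\qquad\Psi_t:=\lambda b+\sum_{i=1}^tiF_i.
\]
Since $C$ is weakly compact, $\Psi_t$ has a minimizer, which is unique and equals $w_t$. By \eqref{eq:qconvex} and the minimality of $w_{t-1}$,
\[
\Psi_t(w_t)\geq\Psi_{t-1}(w_{t-1})+\lambda r_t^q+tF_t(w_t).
\]
We have $\|x_t-u_t\|=tr_t/A_t$ and $2A_t(t/A_t)^\kappa\leq4k^{2-\kappa}$. So \eqref{eq:descent} and the convexity of $F_t$ give
\[
A_tF(x_t)\leq A_{t-1}F(x_{t-1})+tF_t(w_t)+4k^{2-\kappa}r_t^\kappa,
\]
where $A_0F(x_0):=0$. Also, $r_t^\kappa\leq\delta^{\kappa-q}r_t^q+\delta^\kappa$. Summing and using $\Psi_0\geq0$, we obtain, for each $x\in C$,
\[
A_kF(x_k)\leq\Psi_k(w_k)+4k^{3-\kappa}\delta^\kappa\leq A_kF(x)+\lambda\Omega+4k^{3-\kappa}\delta^\kappa=A_kF(x)+8k^{3-\kappa}\delta^\kappa.
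\]
Divide by $A_k\geq k^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resist}]
Let $\mu:=\gamma/(4m)$. Put $\sigma(t):=e^t$ for $t\leq0$ and $\sigma(t):=1+t$ for $t\geq0$. Then $0\leq\sigma''\leq\sigma'\leq1$ away from $0$. The function
\[
P(u,v):=v+\mu\,\sigma\bigl((u-v)/\mu\bigr)
\]
is convex, continuously differentiable and nondecreasing in each variable. It satisfies $P(u,v)\geq v$, and $P(u,v)=u+\mu$ if $u\geq v$. Define
\[
Q_{i,i}:=\ell_i-(2i-1)\mu,\qquad Q_{j,i}:=P(\ell_j-2j\mu,\,Q_{j+1,i})\ \ (j<i),\qquad f_i:=(\mu/4)^{\kappa-1}Q_{1,i}.
\]

Each $Q_{j,i}$ is convex, and its derivative is a convex combination of the derivatives of $\ell_j,\dots,\ell_i$. Hence it is $1$-Lipschitz. Along any line traversed at unit speed, almost everywhere,
\[
Q_{j,i}''\leq(1-\sigma')Q_{j+1,i}''+\frac{\sigma'}\mu(\ell_j'-Q_{j+1,i}')^2\leq(1-\sigma')Q_{j+1,i}''+\sigma'\frac4\mu,
\]
with $\sigma'$ evaluated at $(\ell_j-2j\mu-Q_{j+1,i})/\mu$. By induction, $Q_{j,i}''\leq4/\mu$ along every such line. For a convex function this implies that the derivative is $(4/\mu)$-Lipschitz \cite[Section 3.5]{Zal}. Thus $f_i\in\mathscr C_\kappa$.

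Downward induction on $j$ also gives
\[
Q_{j,i}\leq\max_{j\leq l\leq i}\ell_l-(2j-1)\mu.
\]
Assume \eqref{eq:chain} and let $j<i$. Then $Q_{j+1,i}(x_j)<\ell_j(x_j)-2j\mu$. Hence $Q_{j,i}=Q_{j,j}$ near $x_j$, and so $f_i=f_j$ there. Finally, $Q_{1,m}(z)\leq-\gamma$, whereas $Q_{1,m}(x_m)\geq Q_{m,m}(x_m)\geq-2m\mu=-\gamma/2$.
\end{proof}

\end{document}
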